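\documentclass[sigconf,nonacm,natbib=true]{acmart}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title[Higher-Order Control Variates for Ranking Evaluation]{Higher-Order Control Variates Break the Exponential Barrier in Off-Policy Ranking Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Off-policy evaluation (OPE) of ranking policies forces a choice.
Estimators that weight positions separately are biased when items compete for a user's clicks, and estimators that weight whole lists need an amount of data that is exponential in the list length $k$.

We show that the exponential cost is avoidable, and determine the true one.
Our user model contains the classical click models and all random-utility choice models, in arbitrary unknown mixtures.
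We consider factored policies and Plackett--Luce policies with diffuse scores, with item-level probability ratios bounded above and below.
A metric decided by $s$ clicks then has minimax sample complexity $(k/D)^{\Theta(D)}$ at accuracy $\varepsilon$, where $D=s+\log(1/\varepsilon)\lesssim k$.
For factored policies, we obtain the exact leading constant in the exponent and an explicit estimator that attains it.
Self-normalised importance sampling and all unbiased estimators, even with oracle baselines, remain exponential already under the cascade model.
\end{abstract}

\maketitle

\section{Introduction \& Motivation}
Off-Policy Evaluation (OPE) predicts the online value of a search or recommendation policy from logs that another policy collected.
Its basic tool is Inverse Propensity Scoring (IPS), whose variance is usually reduced by self-normalisation (SNIPS)~\cite{Swaminathan2015} or by an additive baseline ($\beta$-IPS)~\cite{Gupta2024}.
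Jeunen and Gupta~\cite{Jeunen2026} prove that the optimal baseline asymptotically dominates self-normalisation.
They extend the comparison to rankings one position at a time, and leave dependencies across positions open.

Such dependencies are the central difficulty in ranking evaluation.
Estimators for the Item-Position Model (IPM) and its relatives~\cite{Li2018,London2023,Buchholz2024}, and the pseudoinverse estimator for slates~\cite{Swaminathan2017,Vlassis2021}, are efficient because they assume that expected rewards are additive over positions.
This fails as soon as a satisfied user stops reading, or picks the best of several items.
Oosterhuis~\cite{Oosterhuis2022} shows that the usual click-based estimators cannot be unbiased for such non-affine behaviour.
Estimators that allow for interactions~\cite{McInerney2020,Kiyohara2022,Kiyohara2023,Iguchi2026} weight by all the items that may affect a reward, so their variance can grow exponentially with the list length.
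To our knowledge, it was not known whether this growth is inherent, even for the cascade click model~\cite{Craswell2008} with heterogeneous users.

In this work, we answer that question.
Our key contributions are:
\begin{enumerate}
\item An estimator, $d$-IPS, whose sample complexity is polynomial in the list length for any fixed accuracy and number of clicks.
It is valid under all classical click and random-utility models at once, and fits no user model (Theorem~\ref{thm:upper}).
\item An extension from factored policies to Plackett--Luce rankings, whose positions are dependent (Theorem~\ref{thm:pl}).
\item Matching lower bounds for all estimators (Theorem~\ref{thm:lower}).
These determine the exponent of the sample complexity, with a sharp constant for factored policies (Theorem~\ref{thm:main}).
\item An exponential separation from SNIPS and from every unbiased estimator, including $\beta^\star$-IPS (Proposition~\ref{prop:separation}).
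\end{enumerate}

Several ingredients have precedents.
Products of centred weights give unbiased estimators for rewards that are exactly of low degree~\cite{Swaminathan2017,Cortez2023}, and Vlassis et al.~\cite{Vlassis2021} use the first-order terms as control variates.
Our rewards can have full degree.
Taylor expansions between two policies appear in reinforcement learning~\cite{Tang2020,Farias2022}.
Composing with a map from the disc before truncating a series is classical, and underlies Barvinok's interpolation method~\cite{Barvinok2016}.
Our use of complex analysis for minimax bounds is inspired by population recovery~\cite{Moitra2013,Polyanskiy2017,De2017}, and polynomial approximation has been used to learn choice models from small slates~\cite{Chierichetti2024}.
The main new step is to show that the value of a ranking policy has a bounded analytic continuation to a domain that does not shrink with the list length.

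\section{Ranking Evaluation, Background \& Notation}
A session consists of a context $x$, a list $a=(a_1,\ldots,a_k)$ of items from a finite catalogue, and a reward $r\in[0,1]$.
We observe $n$ i.i.d.\ sessions $\mathcal D$ under a known logging policy $\pi_0(a\mid x)$, and estimate the value $V(\pi)=\E_\pi[r]$ of a known target policy $\pi$.
Accuracy is measured by the root of the Mean Squared Error, $\mathrm{RMSE}^2=\mathrm{Bias}^2+\mathrm{Var}$.

Fix $0<L<1<W$.
Throughout, $c$ and $C$ denote positive constants that depend only on $(L,W)$ and may change between occurrences.
We study two classes of policy pairs, suppressing $x$ from the notation.
A \emph{factored pair} draws positions independently:
\begin{equation}
\pi_0=\prod_{j=1}^k\pi_{0,j},\quad \pi=\prod_{j=1}^k\pi_j,\quad L\pi_{0,j}\le\pi_j\le W\pi_{0,j}.
\end{equation}
We then write $w_j=\pi_j(a_j)/\pi_{0,j}(a_j)$.
A \emph{Plackett--Luce pair} draws $k$ items without replacement, in proportion to positive probability vectors $u$ (for $\pi_0$) and $v$ (for $\pi$) that satisfy
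\begin{equation}\label{eq:pl}
Lu_i\le v_i\le Wu_i,\qquad \max(u_i,v_i)\le \frac1{16k}.
\end{equation}
In both classes, list-level weights can be exponentially large in $k$.

\begin{definition}[$s$-hit users]
A user is a deterministic procedure that inspects the list through a finite, adaptive sequence of \emph{probes} $(j,E)$, where $j$ is a position and $E$ a set of items.
If $a_j\notin E$, the probe \emph{misses} and the user learns nothing more.
Otherwise it \emph{hits}, and the user learns $a_j$.
The reward is a user-specific function of the resulting transcript.
An \emph{$s$-hit user}, $s\ge1$, stops at the $s$-th hit at the latest.
An \emph{$s$-hit population} draws such a user from an arbitrary distribution that may depend on $x$, independently of $a$ given $x$.
\end{definition}

Neither the user nor the misses are observed.
Our estimators use only $(x,a,r)$, whilst our lower bounds allow the hits to be logged too.
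The number of misses is unrestricted, so even a $1$-hit reward can depend on all $k$ positions.
The notion is closely related to decision-tree rank~\cite{Ehrenfeucht1989} and to guessing trees~\cite{Lin2016}.
It covers the following behaviours, and any mixture of them.
\begin{enumerate}
\item \emph{Click models.} Take the cascade, position-based, dependent click, user browsing, click chain or dynamic Bayesian network model~\cite{Chuklin2015}, and fix its internal coin flips.
At each position, the user probes the set of items they would click given their earlier clicks.
Any metric of the first $s$ clicks is thus an $s$-hit reward.
Abandonment and reciprocal rank have $s=1$.
\item \emph{Choice models.} A random-utility user probes (position, item) pairs in decreasing order of utility, down to the outside option.
The first hit is their choice, so $s=1$.
\end{enumerate}

\section{Theoretical Contributions}
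\subsection{$d$-IPS needs polynomially many sessions}
Define
\[
p_0=\frac{1-L}{W-L},\quad p_1=Wp_0,\quad \Delta=p_1-p_0,
\]
so that $0<p_0<p_1<1$ and $1-p_1=L(1-p_0)$.
Put $\delta_0=\min(p_0,1-p_0)$.
The relevant domain turns out to be the lens
\[
\Omega=\{z\in\mathbb C:|z|<1,\ |1-z|<1\}.
\]
The function $\arctan((2z-1)/\sqrt3)$ maps $\Omega$ conformally onto the strip $|\mathrm{Re}|<\pi/6$.
Hence
\[
\varphi(z)=\tan\Bigl(\frac32\arctan\frac{2z-1}{\sqrt3}\Bigr)
\]
maps $\Omega$ onto the unit disc.
Set
\begin{equation}\label{eq:rho}
\psi(\zeta)=\varphi^{-1}\Bigl(\frac{\zeta+\varphi(p_0)}{1+\varphi(p_0)\zeta}\Bigr),\quad
\rho=\frac{\varphi(p_1)-\varphi(p_0)}{1-\varphi(p_0)\varphi(p_1)}.
\end{equation}
Then $\psi$ maps the disc onto $\Omega$, with $\psi(0)=p_0$, $\psi(\rho)=p_1$ and $0<\rho<1$.
For example, $\rho\approx0.54$ for weights in $[1/2,2]$, and $\rho\approx0.17$ for weights in $[0.8,1.2]$.

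Let $t(\zeta)=(\psi(\zeta)-p_0)/\Delta$, and write $[\zeta^m]$ for the $m$-th Taylor coefficient.
Define
\begin{equation}\label{eq:coefs}
e_l=\sum_{|S|=l}\prod_{j\in S}(w_j-1),\qquad
c_l=\sum_{m=0}^d\rho^m\,[\zeta^m]\,t(\zeta)^l ,
\end{equation}
where $S$ ranges over sets of positions.
The $c_l$ are real, and $c_0=e_0=1$.
For $l\ge1$, $e_l$ has mean zero under $\pi_0$: it is a control variate of order $l$.
For a fixed baseline $\beta\in[0,1]$, our estimator is
\begin{equation}\label{eq:estimator}
\hat V_{d\text{-IPS}}=\beta+\frac1n\sum_{(x,a,r)\in\mathcal D}\Bigl(\sum_{l=0}^d c_l\,e_l(x,a)\Bigr)(r-\beta).
\end{equation}
For comparison, the pseudoinverse estimator uses the weight $e_0+e_1$, and IPS uses $e_0+\dots+e_k$.

The following lemma is our only use of the user model in the upper bounds.
A \emph{box} is a set of lists of the form
\[
B=\{a: a_j=b_j\text{ for }j\in T,\ \ a_j\notin E_j\text{ for }j\notin T\}.
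\]

\begin{lemma}[From boxes to users]\label{lem:box}
Let $q_1,\ldots,q_k$ be distributions over items, and $0<\delta\le1\le M$.
Suppose that a complex measure $\nu$ on lists satisfies, for every box,
\begin{equation}\label{eq:box}
|\nu(B)|\le\prod_{j\in T}Mq_j(b_j)\prod_{j\notin T}\bigl(1-\delta q_j(E_j)\bigr).
\end{equation}
Then $|\sum_a\nu(a)r(a)|\le(M/\delta)^s$ for every $s$-hit user.
\end{lemma}

\begin{proof}
The lists that produce a given transcript form a box.
Here $T$ is the set of hit positions, so $|T|\le s$, and $E_j$ is the union of the sets missed at $j$.
These boxes partition the lists, and $r$ is constant on each.

Draw an auxiliary list with independent entries, where entry $j$ is item $b$ with probability $\delta q_j(b)$ and is blank otherwise.
Enlarge each box $B$ to $\tilde B$ by allowing blanks outside $T$.
Then Eq.~\ref{eq:box} gives $|\nu(B)|\le(M/\delta)^s\,\Prob(\tilde B)$.

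The enlarged boxes remain disjoint.
Indeed, two transcripts first differ in the answer to a common probe $(j,E)$.
One of them forces entry $j$ to equal some $b\in E$, and the other excludes that value.
Summing over transcripts proves the claim.
\end{proof}

\begin{theorem}[Bias and variance of $d$-IPS]\label{thm:upper}
For every factored pair, every $s$-hit population, and all $1\le d\le k$,
\begin{align*}
\bigl|\mathrm{Bias}(\hat V_{d\text{-}\mathrm{IPS}})\bigr|&\le\bigl(C(1+d/s)\bigr)^s\rho^d,\\
\mathrm{Var}(\hat V_{d\text{-}\mathrm{IPS}})&\le\frac1n\Bigl(\frac{Ck}{d}\Bigr)^d.
\end{align*}
\end{theorem}

\begin{proof}
We extend the policy value to complex mixtures of policies, and show that $d$-IPS estimates a truncated series for it.

\step{Step 1: A line of policies.}
Define the probability distributions
\[
\pi_j^+=\frac{\pi_j-L\pi_{0,j}}{1-L},\qquad \pi_j^-=\frac{W\pi_{0,j}-\pi_j}{W-1},
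\]
and let $\nu_{z,j}=z\pi_j^++(1-z)\pi_j^-$ for $z\in\mathbb C$.
Substitution gives $\nu_{p_0,j}=\pi_{0,j}$ and $\nu_{p_1,j}=\pi_j$.
For $z=p_0+t\Delta$, the density of $\nu_{z,j}$ with respect to $\pi_{0,j}$ is therefore $1+t(w_j-1)$.
The value of $\nu_z=\prod_j\nu_{z,j}$ is the polynomial
\begin{equation}\label{eq:valuepoly}
J(z)=\E_{\pi_0}\Bigl[r\prod_j\bigl(1+t(w_j-1)\bigr)\Bigr]=\sum_{l=0}^k t^l\,\E_{\pi_0}[e_l r],
\end{equation}
and $J(p_1)=V(\pi)$.

\step{Step 2: A bound on the lens that is free of $k$.}
For $z\in\Omega$, let $\delta(z)=1-\max(|z|,|1-z|)$ and $q_j=(\pi_j^++\pi_j^-)/2$.
Clearly $|\nu_{z,j}(b)|\le2q_j(b)$.
For a set $E$, write $\alpha^\pm=\pi_j^\pm(E)$.
If $\alpha^+\ge\alpha^-$, then
\begin{align*}
|1-\nu_{z,j}(E)|&=|1-\alpha^++(1-z)(\alpha^+-\alpha^-)|\\
&\le1-\delta(z)\alpha^+\le1-\delta(z)q_j(E).
\end{align*}
The other case is symmetric.
Applying Lemma~\ref{lem:box} and averaging over contexts and users yields
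\begin{equation}\label{eq:lens}
|J(z)|\le(2/\delta(z))^s\qquad(z\in\Omega).
\end{equation}

\step{Step 3: Bounding the bias.}
Write $J(\psi(\zeta))=\sum_m J_m\zeta^m$ on the unit disc.
By Eqs.~\ref{eq:coefs} and~\ref{eq:valuepoly}, and because $t(0)=0$,
\[
\E[\hat V_{d\text{-IPS}}]=\sum_{m\le d}J_m\rho^m,\qquad V(\pi)=\sum_{m\ge0}J_m\rho^m .
\]
For every $|\xi|=1$, the functions $1-\mathrm{Re}(\xi\psi)$ and $1-\mathrm{Re}(\xi(1-\psi))$ are positive and harmonic on the disc, and at least $\delta_0$ at the origin.
Harnack's inequality gives $\delta(\psi(\zeta))\ge\delta_0(1-|\zeta|)/2$.
Combining Eq.~\ref{eq:lens} with Cauchy's estimate at radius $m/(m+s)$,
\[
|J_m|\le\bigl(4e(1+m/s)/\delta_0\bigr)^s\qquad(m\ge1).
\]
Since $1+y\le C\rho^{-y/2}$ for all $y\ge0$, we have
\[
\Bigl(1+\frac{d+i}{s}\Bigr)^s\le\Bigl(1+\frac ds\Bigr)^s C^s\rho^{-i/2}.
\]
Summing $|J_{d+i}|\rho^{d+i}$ over $i\ge1$ gives the bias bound.

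\step{Step 4: Bounding the variance.}
Given $x$, the variables $w_j-1$ are independent and centred, with variance at most $W$.
The $e_l$ are thus orthogonal, with $\E[e_l^2]\le\binom klW^l$.
As $|t(\zeta)|\le2/\Delta$, Cauchy's estimate gives $|c_l|\le(2/\Delta)^l/(1-\rho)$.
Finally $|r-\beta|\le1$, so
\[
n\,\mathrm{Var}(\hat V_{d\text{-IPS}})\le\sum_{l\le d}c_l^2\binom klW^l\le C^d\Bigl(\frac{ek}{d}\Bigr)^d.\qedhere
\]
\end{proof}

\subsection{The guarantee extends to Plackett--Luce}
Without independence across positions, a position-wise mixture of two policies may repeat an item, and no log contains such a list.
We avoid this by coupling the two rankings so that they are disjoint.

\begin{theorem}[Plackett--Luce rankings]\label{thm:pl}
There is a constant $\rho_1<1$, depending only on $(L,W)$, with the following property.
For every Plackett--Luce pair and $1\le d\le k$, there are weights $\omega(x,a)$, depending only on the policies and $d$, such that $\hat V=\frac1n\sum_{\mathcal D}\omega(x,a)\,r$ satisfies
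\[
|\mathrm{Bias}(\hat V)|\le C^s\rho_1^d+2e^{-k/2},\qquad
\mathrm{Var}(\hat V)\le\frac1n\Bigl(\frac{Ck}{d}\Bigr)^{2d}
\]
for every $s$ and every $s$-hit population.
\end{theorem}

\begin{proof}
All bounds below are uniform in the context, which we fix.

\step{Step 1: Antithetic clocks.}
Give each item an independent uniform variable $U_i\in(0,1)$.
Its \emph{logging clock} rings at time $-\log(1-U_i)/u_i$, and its \emph{target clock} at time $-\log(U_i)/v_i$.
Let $a$ and $a'$ list the first $k$ items to ring in the two races.
By the exponential-race representation of Plackett--Luce~\cite{Yellott1977}, $a\sim\pi_0$ and $a'\sim\pi$.

Let $\mathcal G$ be the event that both lists are complete by time $4k$.
By Eq.~\ref{eq:pl}, a ring by that time requires $U_i\le1/4$ in the logging race, and $U_i\ge3/4$ in the target race.
Hence $a$ and $a'$ are disjoint on $\mathcal G$.
The number of logging rings by time $4k$ is a sum of independent indicators with mean $\sum_i(1-e^{-4ku_i})\ge7k/2$, and likewise for the target.
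Chernoff's bound gives $\Prob(\mathcal G^c)\le2e^{-k/2}$.

Suppose the races have been run up to times $\tau,\tau'\le4k$, with at most $2k$ rings in total.
The $U_i$ of the unrung items are then independent and uniform on $(1-e^{-u_i\tau},e^{-v_i\tau'})$.
The length $\ell_i$ of this interval lies between $1/2$ and $e^{-u_i\tau}$.
So the logging clock of $i$ has hazard rate $u_ie^{-u_i\tau}/\ell_i\in[u_i,2u_i]$, and the total rate lies in $[7/8,2]$.
The target race is symmetric.
This proves:
\begin{quote}
$(\ast)$ Given the past, and given that the next logging ring occurs by time $4k$, it is the unrung item $i$ with probability in $[u_i/2,3u_i]$.
The same holds for the target race, with $v_i$.
\end{quote}

\step{Step 2: Hybrid lists are covered by the logs.}
For a set of positions $S$, let $a^S$ agree with $a'$ on $S$ and with $a$ elsewhere.
On $\mathcal G$ it has no repeated item.
For a list $b$ without repeats, put
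\[
\lambda_S(b)=\Prob(\mathcal G,\ a^S=b)/\pi_0(b).
\]
Running the logging race first, $(\ast)$ gives $\Prob(\mathcal G,\,a'_S=b_S\mid a)\le\prod_{j\in S}3v_{b_j}$.
If $a$ agrees with $b$ outside $S$, then
\[
\frac{\pi_0(a)}{\pi_0(b)}=\prod_{j\in S}\frac{u_{a_j}}{u_{b_j}}\prod_{j=1}^k\frac{1-\sum_{l<j}u_{b_l}}{1-\sum_{l<j}u_{a_l}}
\le e^{|S|/15}\prod_{j\in S}\frac{u_{a_j}}{u_{b_j}},
\]
because each of the last $k$ ratios is at most $1+|S|/(15k)$.
Summing over the entries of $a$ in $S$ gives
\begin{equation}\label{eq:lambda}
0\le\lambda_S\le(4W)^{|S|}.
\end{equation}
For $t\in\mathbb C$, define the complex measure
\[
\nu_t=\pi_0\sum_S t^{|S|}(1-t)^{k-|S|}\lambda_S=\pi_0\sum_{l=0}^k t^l\tilde e_l .
\]
Expanding the powers of $1-t$ and using Eq.~\ref{eq:lambda}, its coefficients satisfy $|\tilde e_l|\le\binom kl(1+4W)^l$.

\step{Step 3: One position of a box.}
Let $\eta=L/(48W)$ and $\kappa=L/8$.
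Fix a box $B$, and a point $t$ within distance $\eta$ of some $t_0\in[0,1]$.
Reveal $a_1,a_1',a_2,a_2',\ldots$ in this order.
Say that round $j$ \emph{fails} if $a_j$ or $a'_j$ rings after time $4k$, and stop there.
Then $\nu_t(B)=\E[\prod_j\xi_j]$, where $\xi_j=0$ from a failure onwards, and otherwise
\[
\xi_j=(1-t)\ind\{a_j\in B_j\}+t\,\ind\{a'_j\in B_j\}.
\]
Here $B_j$ is the set of items that $B$ allows at $j$.
Note that $|\xi_j|\le1+\eta$.

Let $\E_j$ condition on the rounds before $j$, and let $\mathcal R_j$ be the items rung in them.
For $j\in T$, $(\ast)$ gives
\begin{equation}\label{eq:pinned}
\E_j|\xi_j|\le6(1+\eta)Wu_{b_j}.
\end{equation}
For $j\notin T$, let $h_j=u(E_j\setminus\mathcal R_j)$.
Let $I$ indicate that round $j$ fails or $a_j\in E_j$, and define $I'$ likewise with $a'_j$.
By $(\ast)$,
\[
\E_jI\ge\frac{h_j}2,\quad
\E_jI'\ge\frac L2\Bigl(h_j-\frac{3h_j}{16}\Bigr),\quad
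\E_j|I-I'|\le6Wh_j .
\]
The middle bound accounts for the removal of $a_j$, which has score at most $1/16$ and lies in $E_j$ with probability at most $3h_j$.
Both $\E_jI$ and $\E_jI'$ are thus at least $Lh_j/4$.
As $\xi_j=(1-t_0)(1-I)+t_0(1-I')+(t-t_0)(I-I')$, we get
\begin{equation}\label{eq:free}
\E_j|\xi_j|\le1-Lh_j/4+6\eta Wh_j=1-\kappa h_j .
\end{equation}

\step{Step 4: Depletion of the catalogue is mild.}
Eq.~\ref{eq:free} only counts items that are still available, so we track the rest.
Let $y_i=u_i\,|\{j\notin T:i\in E_j\}|\le1/16$ and $\Lambda=\sum_iy_i=\sum_{j\notin T}u(E_j)$.
Define
\[
\Psi_j=\exp\Bigl(-\kappa\sum_{l\ge j,\ l\notin T}u(E_l\setminus\mathcal R_j)\Bigr),
\]
so that $\Psi_1=e^{-\kappa\Lambda}$ and $\Psi_{k+1}=1$.
Put $Y=y_{a_j}+y_{a'_j}\le1/8$, with $Y=0$ on failure, and put $h_j=0$ for $j\in T$.
Without failure, $\Psi_{j+1}\le\Psi_je^{\kappa h_j+\kappa Y}$.
By $(\ast)$ and Eq.~\ref{eq:pl}, $\E_jY\le3\Lambda/(8k)$.
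Moreover, $(1+\eta)(e^{\kappa Y}-1)\le\frac43\kappa Y$.
For $j\notin T$, Eq.~\ref{eq:free} therefore gives
\[
\E_j\bigl[|\xi_j|\Psi_{j+1}\bigr]\le\Psi_je^{\kappa h_j}\Bigl(1-\kappa h_j+\frac{\kappa\Lambda}{2k}\Bigr)\le\Psi_je^{\kappa\Lambda/(2k)}.
\]
For $j\in T$, Eq.~\ref{eq:pinned} gives $\E_j[|\xi_j|\Psi_{j+1}]\le7Wu_{b_j}\Psi_j$.
Iterating, and using $e^{-y}\le1-y/2$ on $[0,1]$,
\begin{align*}
|\nu_t(B)|&\le e^{-\kappa\Lambda/2}\prod_{j\in T}7Wu_{b_j}\\
&\le\prod_{j\in T}7Wu_{b_j}\prod_{j\notin T}\Bigl(1-\frac\kappa4u(E_j)\Bigr).
\end{align*}

\step{Step 5: Extrapolation.}
By Lemma~\ref{lem:box}, the polynomial $\tilde J(t)=\sum_lt^l\,\E_{\pi_0}[\tilde e_lr]$ is bounded by $(224W/L)^s$ on the open $\eta$-neighbourhood of $[0,1]$.
Also, $|\tilde J(1)-V(\pi)|\le\Prob(\mathcal G^c)$.

Let $\tilde t$ be the Riemann map from the unit disc onto this neighbourhood, with $\tilde t(0)=0$ and $\tilde t'(0)>0$.
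By symmetry it is real on the real axis, and $\tilde t(\rho_1)=1$ for some $\rho_1\in(0,1)$.
Define $\tilde c_l$ by Eq.~\ref{eq:coefs} with $(\tilde t,\rho_1)$ in place of $(t,\rho)$, and let $\omega=\sum_{l\le d}\tilde c_l\tilde e_l$.

Then $\E_{\pi_0}[\omega r]$ is the degree-$d$ Taylor polynomial of $\tilde J\circ\tilde t$, evaluated at $\rho_1$.
All Taylor coefficients of this function are at most $(224W/L)^s$ in modulus, which gives the bias bound.
Since $|\tilde t|\le2$, we have $|\tilde c_l|\le2^l/(1-\rho_1)$.
Hence $|\omega|\le(Ck/d)^d$, which gives the variance bound.
\end{proof}

\subsection{No estimator has a better exponent}
Our lower bounds use the \emph{two-item pair}.
There is no context, and each position has its own two items, labelled $+$ and $-$.
Positions are independent, with $+$ shown with probability $p_0$ under $\pi_0$ and $p_1$ under $\pi$.
The weights are $W$ and $L$.
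Let $X_j$ indicate a $+$ at position $j$.

A \emph{cascade user} has a set of attractive items, clicks the first one shown, and leaves.
For these users, the reward is $1$ if there is a click and $0$ otherwise.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
For the two-item pair and every estimator, the following hold.
\begin{enumerate}
\item[(a)] If $d\ge1$ is an integer and $n\le(ck/d)^d$, then $\mathrm{RMSE}\ge c\rho^d/d$ on some population of cascade users.
\item[(b)] If $C\le s\le k$ and $n\le(k/s)^{cs}$, then $\mathrm{RMSE}\ge1/12$ on some $s$-hit population.
\end{enumerate}
Both bounds also hold for a suitable Plackett--Luce pair, with $1$-hit users in (a).
\end{theorem}

\begin{proof}
We use Le Cam's two-point argument.
Suppose that two populations have values $\Gamma$ apart, and single-session laws with $\chi^2$-divergence at most $1/(2n)$.
By Pinsker's inequality, the laws of $\mathcal D$ are within $1/2$ in total variation.
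The two squared errors of any estimate sum to at least $\Gamma^2/2$, so one population has $\mathrm{RMSE}\ge\Gamma/\sqrt8$.

Write $K=k-1$.
In (a), the hypothesis implies $d\le ck$, where we are free to take $c$ small.

\step{Step 1: Signed mixtures of cascade users.}
Let $g$ be a signed measure of total mass $\sum_A|g(A)|\le1$ on sets $A$ of items from the first $K$ positions.
Put
\[
F(a)=\sum_Ag(A)\,\ind\{a\text{ contains no item of }A\}.
\]
We build a population for each $\sigma\in\{-1,1\}$.
With probability $|g(A)|/2$, the user is attracted by $A$, and also by both items at position $k$ if $\sigma g(A)>0$.
With the remaining probability, which is at least $1/2$, a fair coin decides whether the user is attracted by the two items at position $k$ or by nothing.

Given $a$, the probability of a click at any $j\le K$ does not depend on $\sigma$.
The probabilities of a click at $k$ and of no click are each at least $1/4$, and each changes by $|F(a)|/2$ with $\sigma$.
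Therefore
\begin{equation}\label{eq:twopoint}
\chi^2\le2\,\E_{\pi_0}[F^2],\qquad \Gamma=|\E_\pi[F]|/2 .
\end{equation}

\step{Step 2: A function that is flat at $p_0$ and large at $p_1$.}
Let $R=1+\delta_0/(2d)$ and $\Omega_R=\{|z|\le R,\ |1-z|\le R\}$.
For $z\in\Omega_R$, the point $(dz+p_0)/(d+1)$ lies in $\Omega$.
Hence
\[
H(z)=\Bigl[\psi^{-1}\Bigl(\frac{dz+p_0}{d+1}\Bigr)\Bigr]^d
\]
is analytic near $\Omega_R$, is bounded by $1$ there, and vanishes to order $d$ at $p_0$.
As $\log\psi^{-1}$ is Lipschitz on $[p_0+\Delta/2,p_1]$, we have $H(p_1)\ge c\rho^d$.

The boundary of $\Omega_R$ consists of two circular arcs.
In Cauchy's integral formula, expand the kernel in powers of $z$ on the arc centred at $0$, and in powers of $1-z$ on the other.
Inside $\Omega_R$, this gives
\[
H(z)=\sum_{N\ge0}\bigl(g_N^+z^N+g_N^-(1-z)^N\bigr),\qquad|g_N^\pm|\le R^{-N}.
\]
The coefficients are real by conjugation symmetry, and their absolute values sum to at most $Z=5d/\delta_0$.

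Let $G$ be the partial sum over $N\le N_0=\lfloor\delta_0^2K/(2e)\rfloor$, where we may assume $d\le N_0$.
At $p_1$ and on the disc $|z-p_0|\le\delta_0/2$, both $|z|$ and $|1-z|$ are at most $1-c$.
So $|G-H|\le Ce^{-cK}$ there.
Since $d/K$ is small, $G(p_1)\ge c\rho^d$.
Write $G(z)=\sum_{l\le N_0}G_l(z-p_0)^l$.
Cauchy's estimate gives
\begin{equation}\label{eq:Gl}
|G_l|\le C(2/\delta_0)^l\cdot\begin{cases}e^{-cK},&l<d,\\1,&l\ge d.\end{cases}
\end{equation}

\step{Step 3: Hiding the attractive items.}
For each $N\le N_0$, spread the mass $g_N^+/Z$ uniformly over the sets consisting of the $-$ items at $N$ of the first $K$ positions.
Do the same with $g_N^-/Z$ and the $+$ items.
This defines $g$ and $F$.

If the $X_j$ are independent with mean $z$, then $\E[F]=G(z)/Z$.
As $F$ is symmetric in $X_1,\ldots,X_K$, this identity determines its multilinear expansion:
\[
F=\frac1Z\sum_{l\le N_0}\frac{G_l}{\binom Kl}\sum_{\substack{S\subseteq\{1,\ldots,K\}\\|S|=l}}\ \prod_{j\in S}(X_j-p_0).
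\]
Orthogonality under $\pi_0$ gives
\[
Z^2\,\E_{\pi_0}[F^2]=\sum_{l\le N_0}G_l^2\,\frac{(p_0(1-p_0))^l}{\binom Kl}.
\]
Let $b_l=(l/(\delta_0^2K))^l$, with $b_0=1$.
Our choice of $N_0$ ensures $b_{l+1}\le b_l/2$ for $l<N_0$.
By Eq.~\ref{eq:Gl} and $\binom Kl\ge(K/l)^l$, the sum is at most $Ce^{-cK}+Cb_d$.
Since $e^{-y}\le(d/y)^d$ for $y>0$, this is at most $(Cd/k)^d$.

Eq.~\ref{eq:twopoint} now gives $\Gamma\ge c\rho^d/d$, and $\chi^2\le1/(4n)$ when $n\le(ck/d)^d$.
This proves (a).

\step{Step 4: A bounded function with no low-degree part.}
For (b), let $\nu$ be uniform on $\{-1,1\}^s$, let $\mu$ be the product law with means $\Delta/2$, and put $d_s=s\Delta^2/128$.
Let $\mathcal E$ be the event that the coordinates average at least $\Delta/4$.
By Hoeffding's inequality, $\nu(\mathcal E)$ and $\mu(\mathcal E^c)$ are at most $e^{-4d_s}$.

Every polynomial $Q$ of degree at most $d_s$ satisfies $\|Q\|_2\le e^{d_s}\|Q\|_1$ under $\nu$~\cite[Thm.~9.22]{ODonnell2014}.
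Suppose that $\|\mathrm d\mu/\mathrm d\nu-Q\|_1<1/2$.
Then $\|Q\|_1\le3/2$, and Cauchy--Schwarz gives $\E_\nu[|Q|\ind_{\mathcal E}]\le\frac32e^{-d_s}$.
It follows that
\[
\|\mathrm d\mu/\mathrm d\nu-Q\|_1\ge1-e^{-4d_s}-\tfrac32e^{-d_s},
\]
which is a contradiction for $s\ge C$.
By $L^1$--$L^\infty$ duality, there is thus a function $\Phi:\{-1,1\}^s\to[-1,1]$ with $\E_\mu[\Phi]\ge1/2$, whose multilinear expansion has only monomials of degree above $d_s$.

\step{Step 5: One hidden probe per block.}
Take $s$ disjoint blocks of $b=\lfloor k/s\rfloor$ positions.
In block $i$, the user probes a uniformly random position for a uniformly random label.
This misses with probability $1/2$, whatever the list.
The user then draws a private sign $\gamma_i$.
Its mean is $0$ after a hit, and $X_j-p_0$ after a miss at position $j$ (the miss determines $X_j$).
In population $\sigma\in\{-1,1\}$, the reward is Bernoulli with mean $1/2+\sigma\Phi(\gamma)/4$.
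Fixing the private randomness gives an $s$-hit user.

Under $\pi$ we have $\gamma\sim\mu$, so $\Gamma\ge1/4$.
Given the list and the hits, the $\gamma_i$ are independent with means
\[
m_i=\ind\{\text{miss in block }i\}\,(\bar X_i-p_0),
\]
where $\bar X_i$ is the block average.
The reward then has mean $1/2+\sigma\Phi(m)/4\in[1/4,3/4]$, with $\Phi$ extended multilinearly.
Under $\pi_0$, the $m_i$ are independent and centred, with $\E[m_i^2]\le1/(8b)$.
By orthogonality and Parseval's identity,
\[
\chi^2\le\tfrac43\,\E[\Phi(m)^2]\le\tfrac43(8b)^{-d_s}\le\tfrac43(4k/s)^{-d_s}.
\]
This is at most $1/(4n)$ if $s\ge C$ and $n\le(k/s)^{d_s}$.
As $1/(4\sqrt8)>1/12$, (b) follows.

\step{Step 6: Transfer to Plackett--Luce.}
Take $N$ items of each label.
Spread the scores evenly within labels, with total score $p_0$ on $+$ under $\pi_0$ and $p_1$ under $\pi$.
Eq.~\ref{eq:pl} holds for large $N$.
Let the users above probe for labels instead of single items.
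In both constructions, $\chi^2$ and the two values are expectations of fixed functions of the label sequence.
As $N\to\infty$, the law of that sequence converges to its law under the two-item pair.
Our bounds have slack, so they persist for large $N$.
\end{proof}

For a class of policy pairs, let $n^\star(k,s,\varepsilon)$ be the smallest $n$ at which every pair admits an estimator with $\mathrm{RMSE}\le\varepsilon$ for all context distributions and all $s$-hit populations.

\begin{theorem}[The sample complexity of ranking evaluation]\label{thm:main}
Let $D=s+\log(1/\varepsilon)$.
There is a constant $c_\star>0$, depending only on $(L,W)$, such that for $\varepsilon\le c_\star$ and $D\le c_\star k$, both the factored and the Plackett--Luce class satisfy
\begin{equation}\label{eq:main}
(k/D)^{cD}\le n^\star(k,s,\varepsilon)\le(k/D)^{CD}.
\end{equation}
If $\varepsilon\to0$, $s=o(\log(1/\varepsilon))$ and $\log(1/\varepsilon)=o(k)$, then the factored class satisfies, with $\rho$ as in Eq.~\ref{eq:rho},
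\begin{equation}\label{eq:sharp}
\log n^\star=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}\,\log\frac{k}{\log(1/\varepsilon)}.
\end{equation}
\end{theorem}

\begin{proof}
The bias in Theorem~\ref{thm:upper} is at most $C^s\rho^{d/2}$.
Choosing $d=\lceil CD\rceil\le k$ therefore makes the bias at most $\varepsilon/2$ in Theorems~\ref{thm:upper} and~\ref{thm:pl}.
Then $n=\lceil2\varepsilon^{-2}(Ck/d)^{2d}\rceil$ suffices, which gives the upper bound in Eq.~\ref{eq:main}.

If $s\ge\log(1/\varepsilon)$, the lower bound is Theorem~\ref{thm:lower}(b).
Otherwise, apply part (a) with the largest $d$ for which $c\rho^d/d>\varepsilon$.
This $d$ is of order $D$, and $n^\star>(ck/d)^d$.

As $\varepsilon\to0$, the same $d$ equals $(1+o(1))d_\varepsilon$, where $d_\varepsilon=\log(1/\varepsilon)/\log(1/\rho)$.
This gives the lower bound in Eq.~\ref{eq:sharp}.
For the upper bound, fix $\eta>0$ and use Theorem~\ref{thm:upper} with $d=\lceil(1+\eta)d_\varepsilon\rceil$.
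Since $s=o(d)$, the bias is at most $e^{o(d)}\rho^d=o(\varepsilon)$.
Hence $\log n^\star\le d\log(k/d)+O(d)$, where $k/d\to\infty$.
Now let $\eta\to0$.
\end{proof}

\subsection{Baselines and self-normalisation do not suffice}
\begin{proposition}[Exponential separation]\label{prop:separation}
For the two-item pair and $k\ge C$, there is a population of cascade users on which:
\begin{enumerate}
\item[(a)] every estimator that is unbiased for all cascade populations has variance at least $(1+(W-1)(1-L))^{k-1}/(8n)$;
\item[(b)] SNIPS has $\mathrm{RMSE}\ge c$ whenever $n\le e^{ck}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K=k-1$.
With probability $1/2$, nothing in the first $K$ positions attracts the user.
Otherwise, one uniformly random item per position does.
An independent fair coin makes both or neither of the items at position $k$ attractive.
Given any list, a click at $k$ and no click each have probability at least $1/4$.

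\step{Step 1: Unbiased estimators.}
Let $h(a)=\prod_{j\le K}w_j$, so that
\[
M=\E_\pi[h]=\E_{\pi_0}[h^2]=(1+(W-1)(1-L))^K.
\]
Each list $a$ avoids exactly one of the $2^K$ random attractive sets, and that set determines $h(a)$.
For users with that set, change the probability that position $k$ is attractive to $1/2+2^{K+1}\theta h(a)$, with $\theta$ near zero.
This moves probability $\theta h(a)$ from no click to a click at $k$.
The value changes by $\theta M$, and the Fisher information per session at $\theta=0$ is at most $8M$.
The Cram\'er--Rao inequality gives (a).

\step{Step 2: Self-normalisation.}
Given the lists, the rewards are independent with variance at least $3/16$.
It thus suffices to show that the largest normalised weight is at least $c$ with probability at least $1/3$.
This is an instance of weight degeneracy (cf.~\cite{Chatterjee2018}), which we verify directly.

The weight of session $i$ is proportional to $\theta^{2Y_i}$, where now $\theta=\sqrt{W/L}$ and $Y_i\sim\mathrm{Bin}(k,p_0)$.
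Define $p'>p_0$ by $p'/(1-p')=\theta p_0/(1-p_0)$.
Then $\Prob(Y_1=y-1)\le\theta\,\Prob(Y_1=y)$ for $y\le p'k$.
Let $y_0$ be the largest integer with $n\Prob(Y_1\ge y_0)\ge1$.
For $n\le e^{ck}$, Hoeffding's inequality gives $y_0+1\le p'k$.
Hence $n\Prob(Y_1=y_0-l)\le\theta^{l+1}$ for all $l\ge0$.

So $\Sigma=\sum_i\min(1,\theta^{2(Y_i-y_0)})$ has mean at most $C_1=1+\sum_{l\ge0}\theta^{1-l}$.
With probability at least $1-1/e-1/4>1/3$, both $\max_iY_i\ge y_0$ and $\Sigma\le4C_1$.
On this event, the largest normalised weight is at least $1/\Sigma\ge1/(4C_1)$.
\end{proof}

Part (a) covers $\beta$-IPS with an oracle or cross-fitted baseline, and the unbiased forms of the interaction-aware estimators~\cite{McInerney2020,Kiyohara2022} with any fixed or cross-fitted reward model.
Position-wise weighting fails differently.
Consider a cascade user attracted by the $+$ item at position $1$ and by both items at position $k$.
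The true value is $1$, whereas IPM, SNIPM~\cite{London2023} and $\beta$-IPM~\cite{Jeunen2026} all converge to $p_1+(1-p_0)=1+\Delta$.

\subsection{A practical note on computing $d$-IPS}
The terms $e_0,\ldots,e_d$ are the first coefficients of $\prod_j(1+t(w_j-1))$, and take $O(kd)$ operations per session.
The $c_l$ depend only on $(L,W,d)$ and are computed once.
Neither $s$ nor the type of user enters Eq.~\ref{eq:estimator}, so Theorem~\ref{thm:upper} holds for all of them at once.
The degree can be chosen from the variance bound alone.

When clicks are logged but their number has no fixed bound, one can replace $r$ with $r\,\ind\{\text{at most }s\text{ clicks}\}$.
This is an $(s+1)$-hit reward.
It changes the value by at most the probability of more than $s$ clicks under the target policy.

\subsection{Discussion \& Practical Takeaway}
For fixed $s$, Theorem~\ref{thm:main} says that roughly $\binom kd$ sessions buy an error of roughly $\rho^d$.
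The cost is polynomial in $k$ at any fixed accuracy, but no estimator makes it jointly polynomial in $k$ and $1/\varepsilon$.
Moderate policy changes help by lowering the degree of this polynomial.

The lower bound $L>0$ on the weights is unusual in OPE, and it cannot be dropped.
Suppose that the target always shows $+$, the logger does so with probability $1/W$, and a cascade user is attracted by every $-$ item before position $k$.
The value is $0$ or $1$ according to the attraction of the last position, which a logged session reaches with probability $W^{-(k-1)}$.

Some diffuseness condition such as Eq.~\ref{eq:pl} is also needed.
Let the logger permute $k$ items uniformly, and let the target double the scores of half of them.
Run the target race with rates $2$ and $1$ until time $0.6\log k$.
With probability tending to one, all boosted items have rung and more than $k^{1/3}$ others have not.
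So the last $\ell=\lfloor k^{1/3}\rfloor$ positions typically hold no boosted item, an event of logging probability at most $2^{-\ell}$.
A $1$-hit user can make the reward depend on exactly this event.

Our results have limits.
The $s$-hit model excludes users whose behaviour depends in an arbitrary way on the many items they pass over, which the weaker ``cascade assumption'' of~\cite{McInerney2020,Kiyohara2022} allows.
The Plackett--Luce weights have no closed form here, and their constants are far from optimised.
Finally, all guarantees are worst-case, and we have not measured the gains on real logs.

\section{Conclusions \& Outlook}
We have determined how much logged data is needed to evaluate a ranking policy under arbitrary mixtures of click and choice models, for two standard policy classes with two-sided overlap.
The exponent is set by the number of clicks and the required accuracy, and the list length enters only polynomially.
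For factored policies, an explicit combination of higher-order control variates attains the exact leading exponent.

For long rankings, this changes the comparison between additive baselines and self-normalisation.
Both can need exponentially many sessions, and any estimator that avoids this must accept some bias.
Natural next steps are efficiently computable weights and the sharp constant for Plackett--Luce policies, and the use of $d$-IPS as a learning objective.

\end{document}
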